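\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\spec}{\mathrm{spec}}

\begin{document}

\title{The Outliers of Random Inner-product Kernel Matrices with Singular Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$-by-$n$ matrices whose off-diagonal entries are proportional to $k(\sqrt p\,X_i^TX_j)$, where $X_1,\ldots,X_n$ are independent uniform points on the unit sphere in $\R^p$ and $n$ is of order $p^\ell$. The kernel $k$ is centered and has $2+\delta$ moments. It may be unbounded and nowhere continuous. We locate all the eigenvalues that stay away from the support of the limiting density of Cheng and Singer, on both sides of it and inside its gap: they are the images, under an explicit rational map, of the eigenvalues of the sparse matrix formed by the large entries. As a consequence, a fixed square-integrable kernel produces no outliers if and only if $x^4\Pr[|k(\zeta)|>x]\to0$, where $\zeta$ is standard normal. The example $|x|^{-1/4}$ of Cheng and Singer is exactly critical. Its outliers have Poisson statistics, and its largest eigenvalue has a non-degenerate limit law with unbounded support. Gaussian vectors are also treated when $n$ is of order $p$.
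\end{abstract}

\section{Introduction}

Kernel PCA and spectral clustering look for structure in those eigenvalues of a kernel matrix that are separated from the rest. To interpret such an eigenvalue, one has to know whether it can arise from pure noise. The standard null model takes independent vectors $X_1,\ldots,X_n$, either uniform on $S^{p-1}$ or distributed as $\mathcal N(0,p^{-1}I_p)$, and sets
\begin{equation}\label{eq:A1}
A_{ij}=\begin{cases}p^{-1/2}k(\sqrt p\,X_i^TX_j),&i\ne j,\\0,&i=j,\end{cases}
\end{equation}
with $p/n\to\gamma$ and a centered kernel $k$.

After the work of El Karoui \cite{EK} on smooth kernels, Cheng and Singer \cite{CS} found the limiting spectral density of $A$ for square-integrable kernels. Their theorem admits kernels that diverge, and they illustrated it with $|x|^{-r}$, $r<1/2$. They pointed out that the entries have no fourth moment for the value $r=1/4$ used in their figure. They also reported simulations in which the extreme eigenvalues of their models sit at the ends of the support, and conjectured that these eigenvalues stay bounded. A weak limit cannot see $o(n)$ eigenvalues. In this paper we ask where those eigenvalues are when the kernel is singular.

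The limiting density has since been obtained for other data distributions \cite{DV} and for $n\asymp p^\ell$ \cite{LY,Mi,DLMY}. The closest results on extreme eigenvalues are the following.
\begin{itemize}
\item[(1)] Fan and Montanari \cite{FM} proved, for Gaussian vectors, that $\|A\|$ converges to the largest modulus in the support if $k$ is odd and $C^1$ with a derivative of at most exponential growth. For polynomial kernels they isolated a rank-two term caused by the second Hermite coefficient. Kogan, Nandy and Huang \cite{KNH} carried the study of the norm to $n\asymp p^\ell$.
\item[(2)] Norm bounds are available for threshold kernels \cite{LMSY,FZ} and, with logarithmic losses, for general kernels \cite{KRM}.
\end{itemize}
We know of no result that locates the outliers produced by a singular kernel. For matrices with independent entries, the role of the fourth moment is classical \cite{BY,LeeYin}. Heavier tails give Poisson statistics \cite{So,ABP}, and the critical tail was analyzed in \cite{BBP,Di}. The entries of $A$ are dependent, and their $n(n-1)/2$ values are functions of only $np$ coordinates.

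Our main result, Thm.~\ref{thm:main}, matches the outliers of $A$ one by one with explicit functions of its large entries, and gives the weight of the eigenvectors on the corresponding rows. It holds for $n\asymp p^\ell$ with any integer $\ell\ge1$. It assumes no smoothness, and it does not need the uniformity condition of \cite{CS} on the polynomial expansion of $k$. Cor.~\ref{cor:tails} deduces a necessary and sufficient condition for the absence of outliers. In particular, on the sphere the extreme eigenvalues for $|x|^{-r}$ converge to the edges exactly when $r<1/4$, and the conjectured boundedness fails when $r>1/4$.

The proof does not count closed walks. We remove a block of $n^{1-c}$ data points at a time and express the part of an eigenvector on that block through the remaining points. Summing over the blocks gives an identity that can hold only at an edge of the support. The aim is similar to that of \cite{CT}, where edges are found without independent entries by adding one vector at a time.

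Sec.~\ref{sec:review} reviews the limiting density and the orthonormal polynomials. Sec.~\ref{sec:main} states the results and works out the examples of \cite{CS}. The proof is in Sec.~\ref{sec:proof}, and Sec.~\ref{sec:disc} lists what remains open.

Notations: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm and $\|\cdot\|_q$ the $L^q$ norm of a random variable. $\zeta$ is standard normal with density $\varphi$. The constants $c,C>0$ do not depend on $p$. An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $D$, it fails with probability at most $n^{-D}$ for large $p$. For random $Z$, we write $Z\prec b$ if $|Z|\le n^\epsilon b$ w.o.p.\ for every $\epsilon>0$, and $Z=o(1)$ if $|Z|\le\epsilon$ w.o.p.\ for every $\epsilon>0$. For vectors and matrices these refer to the norm. All such bounds are uniform in the indices, so polynomially many may be used at once.

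\section{Review of the Limiting Density and the Orthonormal Polynomials}\label{sec:review}

\subsection{The Cubic Equation}

Let $\gamma>0$ and $\sigma^2:=\nu-a^2>0$. By \cite[Thm.~3.4, Lemma~A.1]{CS}, for $\Im z>0$ the equation
\begin{equation}\label{eq:cubic}
-\frac1{m}=z+\frac{a^2m}{\gamma+am}+\frac{\sigma^2}{\gamma}m
\end{equation}
has a unique solution with $\Im m>0$, and $m(z)=\int(\lambda-z)^{-1}d\mu(\lambda)$ for a probability measure $\mu$. Let $\Sigma$ be the support of $\mu$, and let
\[
K_\epsilon=\{E\in\R:\mathrm{dist}(E,\Sigma)\ge\epsilon\}.
\]
In the variable $\theta(z)=-1/m(z)$, Eqn.~\eqref{eq:cubic} reads $\Lambda(\theta(z))=z$, where
\begin{equation}\label{eq:Lambda}
\Lambda(\theta)=\theta+\frac{a^2}{\gamma\theta-a}+\frac{\sigma^2}{\gamma\theta},\qquad
\Lambda'(\theta)=1-\frac{\gamma a^2}{(\gamma\theta-a)^2}-\frac{\sigma^2}{\gamma\theta^2}.
\end{equation}
Define $\Theta=\{\theta\in\R\setminus\{0,a/\gamma\}:\Lambda'(\theta)>0\}$. Since $\Lambda'$ is concave between its poles, $\Theta$ consists of two rays $(-\infty,\theta_-)$ and $(\theta_+,\infty)$, with $\theta_-<0<\theta_+$, and of at most one interval between $0$ and $a/\gamma$. Maximizing $\Lambda'$ shows that this interval is present exactly when $a\ne0$ and
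\begin{equation}\label{eq:gap}
\gamma\big(1+(\sigma^2/a^2)^{1/3}\big)^3<1.
\end{equation}
The next lemma is the analogue of a criterion of Silverstein and Choi \cite{SC}. Its proof is in Appendix~\ref{app:2}.

\begin{lemma}[the complement of the support]\label{lem:support}
\begin{itemize}
\item[(1)] $E\mapsto\theta(E)$ is a bijection from $\R\setminus\Sigma$ onto $\Theta$, with inverse $\Lambda$. The finite endpoints of $\Theta$ are mapped by $\Lambda$ into $\Sigma$.
\item[(2)] The function $t(z):=m/(\gamma+am)=1/(a-\gamma\theta)$ is the Stieltjes transform of a finite positive measure $\varrho$ supported in $\Sigma$.
\item[(3)] For every $\epsilon>0$, the measure associated with parameters close enough to $(a,\nu,\gamma)$ has no support in $K_\epsilon$.
\end{itemize}
\end{lemma}

Thus $\Sigma$ is compact, and it has a gap exactly when Eqn.~\eqref{eq:gap} holds. By continuity and the behavior at infinity, for $E\in K_\epsilon$ and $\theta=\theta(E)$,
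\begin{equation}\label{eq:unif}
c(1+|E|)\le|\theta|\le C(1+|E|),\qquad \Big|1-\frac a{\gamma\theta}\Big|\ge c,\qquad c\le\Lambda'(\theta)\le1.
\end{equation}

\subsection{Orthonormal Polynomials}

For independent uniform $X,X'\in S^{p-1}$, the variable $\xi_p=\sqrt p\,X^TX'$ has density $q_p(x)\propto(1-x^2/p)_+^{(p-3)/2}$. We have $q_p\le C\varphi$, and $q_p/\varphi\to1$ uniformly on $|x|\le p^{1/10}$. Let $P_l$ be the orthonormal polynomials of $q_p$. Their coefficients converge to those of the normalized Hermite polynomials \cite[Secs.~4.1, 4.4]{CS}, so $|P_l(x)|\le C_l(1+|x|)^l$.

Let $N_l$ be the dimension of the space of spherical harmonics of degree $l$. It increases with $l$, with $N_1=p$ and $N_l\sim p^l/l!$ for fixed $l$. The addition formula gives maps $\phi_l:S^{p-1}\to\R^{N_l}$ with
\begin{equation}\label{eq:addition}
\frac{P_l(\sqrt p\,x^Ty)}{\sqrt{N_l}}=\phi_l(x)^T\phi_l(y),\quad|\phi_l(x)|=1,\quad \E\,\phi_l(X)\phi_l(X)^T=\frac{I}{N_l},
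\end{equation}
and $\E\,\phi_l(X)\phi_{l'}(X)^T=0$ for $l\ne l'$. Hence the integral operator with kernel $\sum_lc_lP_l(\sqrt p\,x^Ty)$ has eigenvalues $c_l/\sqrt{N_l}$. We also use the following consequence of hypercontractivity on the sphere \cite{MW}: for a polynomial $F$ of degree at most $d\le p$,
\begin{equation}\label{eq:hyper}
\|F(X)\|_q\le q^d\|F(X)\|_2,\qquad q\ge2.
\end{equation}

\section{Outliers of Random Inner-product Kernel Matrices}\label{sec:main}

\subsection{Model and Notations}

Fix an integer $\ell\ge1$, write $N=N_\ell$, and let $n=n(p)$ satisfy $N/n\to\gamma\in(0,\infty)$. Let $X_1,\ldots,X_n$ be independent and uniform on $S^{p-1}$, and let $\xi_{ij}=\sqrt p\,X_i^TX_j$. Then $\max_{i\ne j}|\xi_{ij}|\le\log n$ w.o.p. For a measurable function $k(x;p)$ define
\begin{equation}\label{eq:A}
A_{ij}=N^{-1/2}k(\xi_{ij};p)\quad(i\ne j),\qquad A_{ii}=0.
\end{equation}
We call $A$ \emph{the matrix of} $k$. For $\ell=1$ this is Eqn.~\eqref{eq:A1}. Put $a_{l,p}=\E\,k(\xi_p;p)P_l(\xi_p)$.

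The large entries of $A$, and the rows in which they occur, are
\[
S_{ij}=A_{ij}\mathbf 1\{|A_{ij}|>1/\log n\},\qquad T=\{i:S_{ij}\ne0\text{ for some }j\}.
\]
For a symmetric matrix $S$, let $\Lambda[S]$ be the multiset of the numbers $\Lambda(\theta)$, where $\theta$ runs over the eigenvalues of $S$ that lie in $\Theta$.

For finite multisets $\mathcal A,\mathcal B\subset\R$, let $d_\Sigma(\mathcal A,\mathcal B)$ be the infimum of those $\epsilon$ for which there is a partial matching between $\mathcal A$ and $\mathcal B$ such that matched points are within $\epsilon$ of each other and all unmatched points are within $\epsilon$ of $\Sigma$. This distance satisfies the triangle inequality. By Weyl's inequality, Lemma~\ref{lem:support}(1) and $0<\Lambda'\le1$ on $\Theta$,
\begin{equation}\label{eq:weyl}
d_\Sigma(\spec A,\spec A')\le\|A-A'\|,\qquad d_\Sigma(\Lambda[S],\Lambda[S'])\le\|S-S'\|.
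\end{equation}

\subsection{Statement of the Main Theorem}

We impose three conditions.
\begin{enumerate}
\item {\bf (C.Moment)} $\sup_p\E|k(\xi_p;p)|^{2+\delta}<\infty$ for some $\delta\in(0,1]$.
\item {\bf (C.Centering)} $a_{l,p}=0$ for $l<\ell$.
\item {\bf (C.Limit)} $a_{\ell,p}\to a$ and $\E\,k(\xi_p;p)^2\to\nu$, with $\nu>a^2$.
\end{enumerate}

\begin{remark}
For $\ell=1$, {\bf (C.Centering)} says that $k$ has mean zero. In general it removes components whose eigenvalues are on a larger scale. The inequality $\nu>a^2$ excludes only the kernels that are asymptotically multiples of $P_\ell$.
\end{remark}

\begin{theorem}[the outliers of random inner-product kernel matrices]\label{thm:main}
Under {\bf (C.Moment)}, {\bf (C.Centering)} and {\bf (C.Limit)}, the following hold w.o.p.\ for every $\epsilon>0$.
\begin{itemize}
\item[(1)] $d_\Sigma(\spec A,\Lambda[S])\le\epsilon$.
\item[(2)] Every unit eigenvector $v$ of $A$ with eigenvalue $E\in K_\epsilon$ satisfies
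\[
\Big|\sum_{i\in T}v_i^2-\Lambda'(\theta(E))\Big|\le\epsilon,\qquad\text{and}\quad|T|\le n^{1-\delta/4}.
\]
\end{itemize}
In particular, $d_\Sigma(\spec A,\Lambda[S])\to0$ almost surely.
\end{theorem}

\begin{remark}
If no row contains two large entries, the non-zero eigenvalues of $S$ are the numbers $\pm|S_{ij}|$, $i<j$. The outliers are then, up to $o(1)$, the solutions $E\notin\Sigma$ of
\[
|A_{ij}|\cdot|m(E)|=1,\qquad i<j.
\]
\end{remark}

Now let $k$ be a fixed function with $\E k(\zeta)^2<\infty$, not a.e.\ equal to a polynomial of degree at most $\ell$. Take $k(\cdot;p)=(1-\Pi)k$, where $\Pi$ is the orthogonal projection in $L^2(q_p)$ onto the polynomials of degree less than $\ell$. By dominated convergence {\bf (C.Limit)} holds. Here $a$ is the $\ell$-th normalized Hermite coefficient of $k$, and $\nu$ is the sum of the squared coefficients of degree at least $\ell$. If $\ell=1$ and $\E k(\zeta)=0$, then $\Pi k=\mathcal O(1/p)$ by Eqn.~\eqref{eq:dilate} below. Subtracting it changes $A$ by $o(1)$, so in that case $k$ itself may be used.

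\begin{corollary}[fixed kernels]\label{cor:tails}
Let $k$ be as above. Let $\mathcal I$ be a closed interval or half-line disjoint from $\Sigma$, with endpoints $E_1,E_2$ and the convention $m(\pm\infty)=0$. Let $Z(\mathcal I)$ be the number of eigenvalues of $A$ in $\mathcal I$.
\begin{itemize}
\item[(1)] $\max_i\mathrm{dist}(\lambda_i(A),\Sigma)\to0$ in probability if and only if
\[
x^4\Pr[|k(\zeta)|>x]\to0\qquad(x\to\infty).
\]
\item[(2)] If $x^4\Pr[|k(\zeta)|>x]\to\kappa\in(0,\infty)$, then $Z(\mathcal I)$ converges in law to a Poisson variable with mean $\frac{\kappa}{2\gamma^2}|m(E_1)^4-m(E_2)^4|$. In particular,
\[
\Pr[\lambda_{\max}(A)\le E]\to\exp\Big(-\frac{\kappa}{2\gamma^2}m(E)^4\Big),\qquad E>\max\Sigma.
\]
\item[(3)] If $x^\alpha\Pr[|k(\zeta)|>x]\to\kappa\in(0,\infty)$ with $2<\alpha<4$, then in probability
\[
\frac{Z(\mathcal I)}{n^{2-\alpha/2}}\to\frac{\kappa}{2\gamma^{\alpha/2}}\Big||m(E_1)|^\alpha-|m(E_2)|^\alpha\Big|.
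\]
\end{itemize}
\end{corollary}

The corollary is derived in Appendix~\ref{app:3}.

\subsection{Examples}

We take $\ell=1$ and the kernels of \cite[Sec.~3.3]{CS}. The numbers below are evaluations of the limiting formulas.

\subsubsection{Example: $Sign(x)$}

Here $a=\sqrt{2/\pi}$, $\nu=1$ and $S=0$. Almost surely, all eigenvalues approach $\Sigma$. This covers both ends of the support and also the gap, which by Eqn.~\eqref{eq:gap} is open for $\gamma$ below approximately $0.163$.

\subsubsection{Example: $|x|^{-r}$ $(0<r<1/2)$}

Let $k_e(x)=|x|^{-r}-\E|\zeta|^{-r}$ and $k_o(x)=Sign(x)|x|^{-r}$. Both have tail index $\alpha=1/r$ and $\kappa=\sqrt{2/\pi}$. For $r<1/4$ there are no outliers. For $r>1/4$, every interval outside $\Sigma$ contains a number of eigenvalues of order $n^{2-1/(2r)}$, so $\|A\|\to\infty$ in probability.

At $r=1/4$, the limiting mean numbers of outliers to the right and to the left of $\Sigma$ are $(\sqrt{2\pi}\gamma^2\theta_\pm^4)^{-1}$.
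\begin{itemize}
\item For $k_e$ we have $a=0$, $\nu\approx0.216$ and $\theta_\pm^2=\nu/\gamma$. The mean is about $8.5$ on each side, for every $\gamma$.
\item For $k_o$ we have $a\approx0.797$ and $\nu\approx1.720$. At $\gamma=1/2$ this gives $\theta_+\approx2.90$ and $\theta_-\approx-1.58$, so the means are about $0.02$ and $0.26$. An outlier on the right is therefore easy to miss in a simulation.
\end{itemize}
These outliers are produced by the most nearly orthogonal pairs of data points.

\section{Proof of the Main Theorem}\label{sec:proof}

Sec.~\ref{sub:norm} gives a norm bound with a logarithmic loss, and Sec.~\ref{sub:regular} collects estimates for truncated kernels. The theorem is proved in Sec.~\ref{sub:proof} and extended to Gaussian vectors in Sec.~\ref{sub:gauss}. For the sake of that extension, the lemmas allow the kernel to depend on the pair $\{i,j\}$. Throughout,
\[
M=\exp\sqrt{\log n},\qquad L=30\ell.
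\]
Note that $M$ exceeds every power of $\log n$, while $M\prec1$.

\subsection{Spectral Norm Bound}\label{sub:norm}

\begin{lemma}[Rudelson's inequality \cite{Ru}]\label{lem:rud}
Let $Z_i$ be at most $n$ independent random vectors in a separable real Hilbert space, with $|Z_i|\le R$. Put $V=\|\sum\E Z_i\otimes Z_i\|$. Then w.o.p.
\[
W:=\Big\|\sum(Z_i\otimes Z_i-\E Z_i\otimes Z_i)\Big\|\le C\big(R\sqrt V\log n+R^2\log^2n\big).
\]
\end{lemma}
\begin{proof}
The $Z_i$ span a space of dimension at most $n$. Symmetrization and the noncommutative Khintchine inequality therefore give $\|W\|_q\le C\sqrt q\,R\,(V+\|W\|_q)^{1/2}$ for $q\ge\log n$. Solve for $\|W\|_q$, take $q=\log^2n$, and apply Markov's inequality.
\end{proof}

If $R\ge n^{-C}$ and $|Z_i|\le n^C$, it suffices that $|Z_i|\le R$ w.o.p., as one sees by truncating $Z_i$. We use this version, also conditionally on some of the points.

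Repeated bisection of the index set writes a matrix $Q$ with zero diagonal as a sum of at most $\lceil\log_2n\rceil$ block-diagonal matrices. Each block consists of the two rectangles between two halves. Hence
\begin{equation}\label{eq:dyadic}
\|Q\|\le\lceil\log_2n\rceil\max\|Q_{I_1I_2}\|,
\end{equation}
where the maximum is over at most $2n$ deterministic pairs of disjoint sets.

\begin{lemma}[the norm up to logarithms]\label{lem:crude}
Let $Q_{ij}=f_{ij}(\xi_{ij})$ for $i\ne j$ and $Q_{ii}=0$, where $f_{ij}=f_{ji}$ and $|f_{ij}(\xi_p)|\le n^C$. Let $R\ge n^{-C}$. Suppose that $\|f_{ij}(\xi_p)\|_2\le R/\sqrt n$, that the integral operator $\mathcal T_{ij}$ with kernel $f_{ij}(\sqrt p\,x^Ty)$ has norm at most $R/n$, and that w.o.p.\ all rows of $Q$ have length at most $R$. Then $\|Q\|\le CR\log^2n$ w.o.p.
\end{lemma}
\begin{proof}
Fix disjoint $I_1,I_2$ and $i\in I_1$. For $j\in I_2$, let $Z_j\in L^2(S^{p-1})$ be the function $x\mapsto f_{ij}(\sqrt p\,x^TX_j)$. Then $|Z_j|\le R/\sqrt n$ and $\E Z_j\otimes Z_j=\mathcal T_{ij}^2$. By Lemma~\ref{lem:rud}, the Gram matrix of the $Z_j$ has norm at most $CR^2n^{-1}\log^2n$ w.o.p. This Gram matrix is the second-moment matrix of the row $Q_{iI_2}$ given $X_{I_2}$. The rows of $Q_{I_1I_2}$ are independent given $X_{I_2}$, so a second use of Lemma~\ref{lem:rud} gives $\|Q_{I_1I_2}\|\le CR\log n$. Now apply Eqn.~\eqref{eq:dyadic}.
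\end{proof}

Let $\Phi_l$ be the matrix with columns $\phi_l(X_j)$. Write $\Phi=\Phi_\ell$ and $Y=\Phi^T\Phi-I$, so that $Y$ is the matrix of $P_\ell$. Lemma~\ref{lem:crude}, applied to $P_l/\sqrt{N_l}$, shows that w.o.p.
\begin{equation}\label{eq:good}
\max_{j\ne j'}|X_j^TX_{j'}|\le p^{-1/3},\quad\|\Phi\|\le M,\quad\max_{\ell<l<L}\|\Phi_l^T\Phi_l-I\|\le p^{-1/3}.
\end{equation}
We call a subsample $X_J$ \emph{good} if it satisfies Eqn.~\eqref{eq:good}, and write $\Phi_J$ for the corresponding columns of $\Phi$.

\subsection{Regular Kernel Matrices}\label{sub:regular}

A symmetric matrix $H$ with zero diagonal is called \emph{regular} if $H_{ij}=N^{-1/2}h_{ij}(\xi_{ij})$ for deterministic functions
\begin{equation}\label{eq:regular}
h_{ij}=\hat aP_\ell+\sum_{\ell<l<L}c_{l,ij}P_l+g_{ij}
\end{equation}
with the following properties:
\begin{itemize}
\item $g_{ij}$ vanishes outside $[-\log n,\log n]$, is bounded by $2M$, and is orthogonal in $L^2(q_p)$ to all polynomials of degree less than $L$;
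\item $|\E h_{ij}(\xi_p)^2-\hat\nu|\le p^{-1/3}$, where $\hat a\to a$ and $\hat\nu\to\nu$.
\end{itemize}
Put $\hat\sigma^2=\hat\nu-\hat a^2$. The entries of $H$ and $Y$ are $\prec n^{-1/2}$ and never exceed $n^C$. Given $X_i$, the entries in row $i$ are independent. Hence w.o.p.\ all rows of $H$ and $Y$ have length at most $C$, and $\|H\|\prec1$ by Lemma~\ref{lem:crude}. Everything proved for $H$ applies equally to its principal submatrices on deterministic sets of size $(1-o(1))n$.

Write $H_J=H_{JJ}$, $G=(H-z)^{-1}$ and $G_J=(H_J-z)^{-1}$. For $i\notin J$, let $b_i=H_{Ji}$ and $y_i=Y_{Ji}$. The symbols $\E_i$ and $\Pr_i$ refer to integration over $X_i$ alone.

The following lemma takes the place of smoothness. It is a spherical counterpart of the moment bounds for Gaussian functionals of high Hermite rank \cite{Ta}.

\begin{lemma}[products in nearly orthogonal directions]\label{lem:product}
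Let $x_1,\ldots,x_r$, $r\le p^{1/100}$, be unit vectors with $|x_j^Tx_{j'}|\le p^{-1/3}$ for $j\ne j'$. Let $f_1,\ldots,f_r$ be bounded by $1$ and vanish outside $[-\log n,\log n]$. If $s$ of them are orthogonal to all polynomials of degree less than $L$, then for large $p$
\[
\Big|\E\prod_{j}f_j(\sqrt p\,X^Tx_j)\Big|\le4n^{-2s}.
\]
\end{lemma}
\begin{proof}
Let $\Omega$ be the Gram matrix of the $x_j$. The vector $(\sqrt p\,X^Tx_j)_j$ has density
\[
c_{p,r}(\det\Omega)^{-1/2}(1-u^T\Omega^{-1}u/p)_+^{(p-r-2)/2},
\]
where
\[
c_{p,r}=\frac{\Gamma(p/2)}{(\pi p)^{r/2}\Gamma((p-r)/2)}=(2\pi)^{-r/2}e^{\mathcal O(r^2/p)}.
\]
Its ratio $D(u)$ to $\prod_jq_p(u_j)$ extends analytically to the complex polydisc $|u_j|\le p^{1/10}$. There $|u|^2\le p^{0.21}$, while $\|\Omega-I\|\le p^{-0.32}$. Expanding the logarithms gives
\[
|\log D(u)|\le C\Big((r+|u|^2)\|\Omega-I\|+\frac{r^2+|u|^4}{p}\Big)\to0.
\]
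So $|D|\le2$, and by Cauchy's estimates $D(u)=\sum_\alpha d_\alpha u^\alpha$ with $|d_\alpha|\le2p^{-|\alpha|/10}$.

Integrate this series against $\prod_jf_j(u_j)q_p(u_j)$. A term vanishes unless $\alpha_j\ge L$ at each of the $s$ distinguished indices. With $\tau=p^{-1/10}\log n$, the remaining terms add up to at most $2\tau^{Ls}(1-\tau)^{-r}\le4n^{-2s}$.
\end{proof}

\begin{lemma}[one row given the other points]\label{lem:row}
Let $H$ be regular, $X_J$ good and $i\notin J$. Then $\E_ib_i=0$, and
\begin{equation}\label{eq:cov}
\begin{gathered}
N\E_iy_iy_i^T=\Phi_J^T\Phi_J,\qquad N\E_ib_iy_i^T=\hat a\,\Phi_J^T\Phi_J,\\
\|N\E_ib_ib_i^T-\hat a^2\Phi_J^T\Phi_J-\hat\sigma^2I\|\le Cp^{-1/3}.
\end{gathered}
\end{equation}
For every $\epsilon>0$ there is $c>0$ such that, for large $p$ and all $w\in\R^J$,
\begin{equation}\label{eq:linear}
\Pr\nolimits_i\big[|b_i^Tw|+|y_i^Tw|>n^{-1/2+\epsilon}|w|\big]\le\exp(-n^c).
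\end{equation}
\end{lemma}
\begin{proof}
As a function of $X_i$, $g_{ij}(\xi_{ij})$ has only harmonics of degree at least $L$. So different terms of Eqn.~\eqref{eq:regular} are orthogonal, also for different $j$. By Eqn.~\eqref{eq:addition}, the term of degree $l$ contributes $c_{l,ij}(\Phi_l^T\Phi_l)_{jj'}c_{l,ij'}$ to the $(j,j')$ entry of $N\E_ib_ib_i^T$. By Lemma~\ref{lem:product}, $|\E_ig_{ij}(\xi_{ij})g_{ij'}(\xi_{ij'})|\le16M^2n^{-4}$ for $j\ne j'$. Together with Eqn.~\eqref{eq:good}, this proves Eqn.~\eqref{eq:cov}.

Let $q\le p^{1/100}$ be even. Expand $\E_i(\sum_jw_jg_{ij}(\xi_{ij}))^q$, and group the terms by the partition of the $q$ factors into classes of equal index. There are at most $q^q$ partitions. Apply Lemma~\ref{lem:product} to the powers of $g_{ij}/2M$. A class of size one then contributes at most $n^{-2}\sum_j|w_j|\le|w|$, and a class of size $d\ge2$ at most $\sum_j|w_j|^d\le|w|^d$. So the moment is at most $4(2qM|w|)^q$.

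The polynomial part of $\sqrt N\,b_i^Tw$, and also $\sqrt N\,y_i^Tw$, has $L^2$ norm at most $CM|w|$. By Eqn.~\eqref{eq:hyper} its $L^q$ norm is at most $CMq^L|w|$. Markov's inequality, with $q$ a small power of $n$, gives Eqn.~\eqref{eq:linear}.
\end{proof}

\begin{lemma}[the weak limit with a rate]\label{lem:weak}
Let $H$ be regular and $\epsilon>0$.
\begin{itemize}
\item[(1)] For some $c_1>0$, w.o.p.\ at most $n^{1-c_1}$ eigenvalues of $H$ lie in $K_\epsilon$.
\item[(2)] For $J=\{i\}^c$ and every continuous $f$ vanishing at infinity,
\begin{align*}
y_i^Tf(H_J)b_i&=a\int f\,d\varrho+o(1),\\
b_i^Tf(H_J)b_i&=a^2\int f\,d\varrho+\frac{\sigma^2}\gamma\int f\,d\mu+o(1).
\end{align*}
\end{itemize}
\end{lemma}

The proof, which uses only Lemma~\ref{lem:row} and rotation invariance, is left to Appendix~\ref{app:4}.

We now pass from one row to a block of rows. Fix $\epsilon>0$ and a continuous $\chi:\R\to[0,1]$ that equals $1$ on $K_{2\epsilon/3}$ and $0$ outside $K_{\epsilon/3}$. For $E\in K_\epsilon$ put $f_E(\lambda)=(1-\chi(\lambda))/(\lambda-E)$, understood to be zero near $E$. Let $c_1$ be the constant of Lemma~\ref{lem:weak} for $\epsilon/3$. Split the indices into $B=\lfloor n^{c_0}\rfloor$ deterministic blocks of nearly equal size, where $c_0$ is any constant in $(0,c_1/2]$.

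\begin{lemma}[one block given the other points]\label{lem:block}
Let $I$ be a block, $J=I^c$ and $F=f_E(H_J)$. Uniformly in $E\in K_\epsilon$, in spectral norm,
\begin{equation}\label{eq:schur}
\begin{split}
H_{II}-E-H_{IJ}FH_{JI}&=-\theta(E)+o(1),\\
Y_{II}-Y_{IJ}FH_{JI}&=-a\,t(E)+o(1).
\end{split}
\end{equation}
Uniformly over all $w$ in the range of $\chi(H_J)$ with $|w|\le1$,
\begin{equation}\label{eq:out}
\begin{split}
|H_{IJ}w|^2&=\tfrac{|I|}N\big(\hat a^2|\Phi_Jw|^2+\hat\sigma^2|w|^2+o(1)\big),\\
(H_{IJ}w)^TY_{IJ}w&=\tfrac{|I|}N\big(\hat a|\Phi_Jw|^2+o(1)\big),\\
|Y_{IJ}w|^2&=\tfrac{|I|}N\big(|\Phi_Jw|^2+o(1)\big).
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
For the diagonal entries in Eqn.~\eqref{eq:schur}, apply Lemma~\ref{lem:weak}(2) to the index set $J\cup\{i\}$, $i\in I$. We have $\int f_E\,d\mu=m(E)$ and $\int f_E\,d\varrho=t(E)$, and $E+a^2t+\sigma^2m/\gamma=\theta$ by Eqn.~\eqref{eq:cubic}. The family $\{f_E\}$ is relatively compact in the supremum norm, which gives uniformity in $E$.

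For the off-diagonal part, let $I_1,I_2\subset I$ be disjoint and let $U$ be $H$ or $Y$. Suppose that a matrix $Q$ has $|I_2|$ columns, does not depend on $X_{I_1}$, and satisfies $\|Q\|\prec1$. Given the points outside $I_1$, the rows of $U_{I_1I_1^c}Q$ are independent. Their squared lengths are $\prec|I_2|/n\le2/B$ by Eqn.~\eqref{eq:linear}. Their second-moment matrices have a sum of norm $\prec1/B$ by Eqn.~\eqref{eq:cov}. Lemma~\ref{lem:rud} gives $\|U_{I_1I_1^c}Q\|\prec B^{-1/2}$.

Take for $Q$ the inclusion of $\R^{I_2}$, and then $FH_{JI_2}$ padded with zero rows. By Eqn.~\eqref{eq:dyadic}, the off-diagonal parts in Eqn.~\eqref{eq:schur} are $\prec B^{-1/2}$. A grid of polynomial size makes this uniform in $E$, because $F$ is Lipschitz in $E$ and $\|F\|\le C/(1+|E|)$.

Finally, let $P$ be the projection onto the range of $\chi(H_J)$. It depends only on $X_J$, and w.o.p.\ its rank is at most $n^{1-c_1}$. Given $X_J$, apply Lemma~\ref{lem:rud} to $Z_i=(Pb_i,Py_i)$, $i\in I$. Here $|Z_i|^2\prec n^{-c_1}$ and $V\prec1/B$. So the deviation from the conditional mean is $\prec(n^{-c_1}/B)^{1/2}+n^{-c_1}\le2n^{-c_1/4}/B$. The mean is given by Eqn.~\eqref{eq:cov}, and Eqn.~\eqref{eq:out} follows.
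\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}\label{sub:proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
{\bf Step 1. Reduction to a regular matrix plus $S$.} We show that, for a regular matrix $H$,
\begin{equation}\label{eq:decomp}
A=H+S+o(1),\qquad\text{and w.o.p.}\quad|T|\le n^{1-\delta/4}.
\end{equation}
Split $k=k_1+k_2+k_3$ according to whether $|k|\le M$, $M<|k|\le\sqrt N/M$, or $|k|>\sqrt N/M$. By {\bf (C.Centering)}, $k$ equals
\begin{equation}\label{eq:split}
(1-\Pi)k=(1-\Pi)k_1+(1-\Pi)k_2+k_3-\Pi k_3.
\end{equation}
We treat the four terms in turn.

\begin{enumerate}
\item On $[-\log n,\log n]$, the Gram matrix of $P_0,\ldots,P_{L-1}$ with respect to $q_p$ is $I+\mathcal O(n^{-D})$ for every $D$. So there are coefficients $c_l=\E k_1(\xi_p)P_l(\xi_p)+\mathcal O(n^{-D})$ such that
\[
g=\Big(k_1-\sum_{l<L}c_lP_l\Big)\mathbf 1_{[-\log n,\log n]}
\]
is orthogonal to all polynomials of degree less than $L$. Also $|g|\le2M$. The function $h=\sum_{\ell\le l<L}c_lP_l+g$ differs from $(1-\Pi)k_1$ by $\mathcal O(n^{-D})$, both on $[-\log n,\log n]$ and in $L^2(q_p)$. Since $\|k-k_1\|_2\le CM^{-\delta/2}$, the matrix $H$ of $h$ is regular. It differs by $o(1)$ from the matrix of $(1-\Pi)k_1$.

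\item We have $\|k_2\|_2\le CM^{-\delta/2}$. The integral operator of $N^{-1/2}(1-\Pi)k_2$ therefore has norm at most $CM^{-\delta/2}/N$. By Bernstein's inequality, $N^{-1}\sum_{j\ne i}k_2(\xi_{ij})^2\le CM^{-\delta}$ w.o.p. Moreover $|\Pi k_2|\le CM^{-\delta/2}\log^\ell n$ on $[-\log n,\log n]$. Lemma~\ref{lem:crude} with $R=M^{-\delta/3}$ shows that the matrix of $(1-\Pi)k_2$ is $o(1)$.

\item By {\bf (C.Moment)}, $n\Pr[k_3(\xi_p)\ne0]\le n^{-\delta/3}$. The entries in a row are independent, so w.o.p.\ every row of the matrix of $k_3$ has at most $\sqrt{\log n}$ non-zero entries. This matrix differs from $S$ only in entries of size at most $1/\log n$, hence by at most $(\log n)^{-1/2}$ in norm.

Given $X_1,\ldots,X_{j-1}$, the probability that $S_{ij}\ne0$ for some $i<j$ is at most $n^{-\delta/3}$. So w.o.p.\ this happens for at most $2n^{1-\delta/3}$ indices $j$. The same holds in the reverse order, which bounds $|T|$.

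\item Let $s=1+\delta/4$. Then $\|k_3\|_s\le C(\sqrt N/M)^{-(2+\delta-s)/s}\le n^{-1/2-c}$. By H\"older's inequality the coefficients of $\Pi k_3$ are $\mathcal O(n^{-1/2-c})$. Its matrix has entries $\prec n^{-1-c}$, and is therefore $o(1)$.
\end{enumerate}

{\bf Step 2. A regular matrix has no outliers.} Fix $\epsilon>0$, and work on the event where the estimates of Lemma~\ref{lem:block} hold for all blocks. Suppose that $Hv=Ev$ with $|v|=1$ and $E\in K_\epsilon$. Write $\theta=\theta(E)$, $t=t(E)$ and $\omega=|\Phi v|^2$.

For a block $I$ with complement $J$, put $w=w^{(I)}=\chi(H_J)v_J$. Since $(H_J-E)v_J=-H_{JI}v_I$,
\begin{equation}\label{eq:vJ}
v_J=w-FH_{JI}v_I.
\end{equation}
Insert this into $(Hv)_I=Ev_I$ and into $(Yv)_I$. By Eqn.~\eqref{eq:schur},
\begin{align}
H_{IJ}w&=\theta v_I+o(1)|v_I|,\label{eq:cav1}\\
(Yv)_I&=Y_{IJ}w-at\,v_I+o(1)|v_I|.\label{eq:cav2}
\end{align}
Although $w$ depends on $X_I$, it lies in the range of $\chi(H_J)$, so Eqn.~\eqref{eq:out} applies to it. From Eqns.~\eqref{eq:out}, \eqref{eq:cav1} and $|\theta|\ge c$ we get $|v_I|\prec B^{-1/2}$. Then $|v_J-w|\prec B^{-1/2}$ by Eqn.~\eqref{eq:vJ}. Hence, for every block,
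\[
|w|^2=1+o(1),\qquad|\Phi_Jw|^2=\omega+o(1).
\]

Take squared lengths in Eqn.~\eqref{eq:cav1} and sum over the blocks. By Eqn.~\eqref{eq:out},
\begin{equation}\label{eq:first}
(1+o(1))\theta^2=\frac{a^2\omega+\sigma^2}\gamma+o(1)(1+\omega).
\end{equation}
Next take the inner product of Eqn.~\eqref{eq:cav2} with $v_I$. In the term $v_I^TY_{IJ}w$, replace $v_I$ by $\theta^{-1}H_{IJ}w$. By the Cauchy--Schwarz inequality, the total error over the blocks is $o(1)(\sum_I|Y_{IJ}w^{(I)}|^2)^{1/2}=o(1)(1+\omega)$. Since $v^TYv=\omega-1$, we obtain
\[
\omega-1=\frac{a\omega}{\gamma\theta}-at+o(1)(1+\omega).
\]
Now $1-at=\gamma\theta/(\gamma\theta-a)$, and $1-a/(\gamma\theta)$ is bounded away from zero by Eqn.~\eqref{eq:unif}. Therefore
\[
\omega=\Big(\frac{\gamma\theta}{\gamma\theta-a}\Big)^2+o(1).
\]
Substituting in Eqn.~\eqref{eq:first} and dividing by $\theta^2$ gives
\[
1=\frac{\gamma a^2}{(\gamma\theta-a)^2}+\frac{\sigma^2}{\gamma\theta^2}+o(1).
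\]
This says that $\Lambda'(\theta)=o(1)$, contrary to Eqn.~\eqref{eq:unif}. So w.o.p.\ $H$ has no eigenvalue in $K_\epsilon$.

{\bf Step 3. The resolvent on sparse vectors.} The set $T$ depends on the data, so we treat all small sets at once. Let $\mathcal S_s$ be the set of vectors of length at most $1$ with at most $s$ non-zero coordinates. Fix $\beta\in(0,1)$ and put $s_0=n^{1-\beta}$. Let $e_1,e_2$ be deterministic unit vectors; they are needed only in Sec.~\ref{sub:gauss}. With $\mathcal R(E)=(G(E)-m(E))/m(E)^2$, we claim that
\begin{equation}\label{eq:iso}
\sup\big\{|u'^T\mathcal R(E)u|:\ E\in K_\epsilon,\ u,u'\in\mathcal S_{s_0}\cup\{e_1,e_2\}\big\}=o(1).
\end{equation}
The argument reduces the size of the support step by step, an idea that goes back to Bourgain \cite{Bo}; see also \cite{ALPT}.

By Lemma~\ref{lem:row} there is $c_2>0$ with $\Pr_i[|b_i^Tw|>n^{-1/2+\beta/4}]\le\exp(-n^{c_2})$ whenever $|w|\le C$. Choose the blocks with $c_0=\min(c_1/2,c_2/4)$. Apply Step 2, with $\epsilon/3$, to $H$ and to every $H_J$. Then w.o.p.\ $F=G_J(E)$, and by Eqn.~\eqref{eq:unif} both $\|G(E)\|$ and $\|G_J(E)\|$ are at most $C|m(E)|$ on $K_\epsilon$. The vector $v=Gu$ satisfies
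\[
(H_{II}-E-H_{IJ}G_JH_{JI})v_I=u_I-H_{IJ}G_Ju_J.
\]
By Eqn.~\eqref{eq:schur} the matrix on the left is $1/m+o(1)$. Collecting the blocks gives
\begin{equation}\label{eq:Ru}
\mathcal Ru=-r(u)+o(1)|u|,\qquad r(u)_i:=b_i^TG_Ju_J/m\quad(i\in I).
\end{equation}

Fix $s\in[1,s_0]$ and a block $I$, and condition on $X_J$. The matrix $G_J(E)/m(E)$ is bounded and Lipschitz on $K_\epsilon$, and it differs from the identity by $\mathcal O(1/|E|)$ for large $|E|$. Hence the vectors $G_Ju_J/m$, with $u\in\mathcal S_s$ and $E\in K_\epsilon$, have an $n^{-1}$-net of size at most $n^{Cs}$. The $b_i$, $i\in I$, are conditionally independent. For a point $w$ of the net, the probability that $|b_i^Tw|>n^{-1/2+\beta/4}$ for more than $sn^{-2c_0}$ indices $i\in I$ is at most
\[
\big(ne^{-n^{c_2}}\big)^{sn^{-2c_0}}\le\exp(-sn^{c_2/2}/2).
\]
Take a union bound over the net and the blocks, and recall that $|b_i|\le C$. We conclude that w.o.p., for all $u\in\mathcal S_s$ and $E\in K_\epsilon$, at most $sn^{-c_0}$ coordinates of $r(u)$ exceed $2n^{-1/2+\beta/4}$ in modulus.

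Let $\psi(s)$ be the supremum of $|u'^T\mathcal R(E)u|$ over $u\in\mathcal S_s$, $u'\in\mathcal S_{s_0}$ and $E\in K_\epsilon$. Given $u,u',E$, let $u''\in\mathcal S_{sn^{-c_0}}$ be the restriction of $u'$ to the exceptional coordinates. By Eqn.~\eqref{eq:Ru},
\[
|(u'-u'')^T\mathcal Ru|\le2\sqrt{s_0}\,n^{-1/2+\beta/4}+o(1)=o(1).
\]
Since $\mathcal R$ is symmetric and $u\in\mathcal S_{s_0}$, we also have $|u''^T\mathcal Ru|\le\psi(sn^{-c_0})$. Thus $\psi(s)\le\psi(sn^{-c_0})+o(1)$. As $\psi(s)=0$ for $s<1$, a bounded number of iterations gives $\psi(s_0)=o(1)$.

For $u=e_1$ or $e_2$, Eqn.~\eqref{eq:linear} and a grid in $E$ show that all coordinates of $r(u)$ are $\prec n^{-1/2}$. This handles $u'\in\mathcal S_{s_0}$. If $u'$ is also deterministic, then given $X_J$, $u_I'^Tr(u)_I$ is a sum of independent centered terms, and is $\prec n^{-1/2}|u'_I|$. The sum over the blocks is $\prec\sqrt{B/n}$. This proves Eqn.~\eqref{eq:iso}.

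{\bf Step 4. Location of the outliers.} This step is the usual analysis of a low-rank perturbation \cite{BN,Hu}. Let $\mathcal V=\R^T$, which contains the range of $S$, and let $G_{\mathcal V}$ be the compression of $G$ to $\mathcal V$. By Eqn.~\eqref{eq:iso} with $\beta=\delta/4$, uniformly on $K_\epsilon$,
\begin{equation}\label{eq:GV}
G_{\mathcal V}(E)=m(E)+o(1)m(E)^2,\qquad G_{\mathcal V}(E)^{-1}=-\theta(E)+o(1).
\end{equation}
The equation $(H+S-E)v=0$ is equivalent to $v=-GSv$. So projection onto $\mathcal V$ maps its solutions bijectively onto the kernel of $S+G_{\mathcal V}(E)^{-1}$ in $\mathcal V$.

Let $\theta_j$ and $\tau_j(E)$ be the ordered eigenvalues of $S$ and of $S+G_{\mathcal V}(E)^{-1}$ on $\mathcal V$. The eigenvalues of $H+S$ in $K_\epsilon$ are, with multiplicity, the zeros of the functions $\tau_j$. Since $G'=G^2>0$, each $\tau_j$ is continuous and strictly decreasing on each of the at most three intervals of $K_\epsilon$. By Eqn.~\eqref{eq:GV},
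\[
\tau_j(E)=\theta_j-\theta(E)+o(1),
\]
uniformly in $j$. The images of those intervals under $\theta$ are at positive distance from each other and from $\R\setminus\Theta$. Hence $\tau_j$ has at most one zero $E$, and if it has one, then $\theta_j\in\Theta$ and $\Lambda(\theta_j)=E+o(1)$.

Conversely, suppose that $\theta_j\in\Theta$ and $\Lambda(\theta_j)\in K_{2\epsilon}$. Since $\theta'\ge1$, the function $\tau_j$ changes sign between $\Lambda(\theta_j)-\epsilon$ and $\Lambda(\theta_j)+\epsilon$. Thus $d_\Sigma(\spec(H+S),\Lambda[S])\le2\epsilon$ w.o.p. As $\epsilon$ is arbitrary, Eqns.~\eqref{eq:weyl} and \eqref{eq:decomp} give part (1).

{\bf Step 5. The eigenvectors.} Let $Av=Ev$ with $|v|=1$ and $E\in K_\epsilon$. By Eqn.~\eqref{eq:decomp}, $(H-E)v=-Sv+o(1)$. Since $\|H\|\le C$ by Step 2, the vector $u=m(E)Sv\in\mathcal V$ has bounded length, and $v=-G(E)u/m(E)+o(1)$. By Eqn.~\eqref{eq:GV}, $v_T=-u+o(1)$.

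Consider the function $E'\mapsto u^T(G(E')-m(E'))u/m(E)^2$ on $|E'-E|\le\epsilon/2$. It is $o(1)$, by Step 3 with $\epsilon/2$, and its second derivative is bounded. So its derivative at $E$ is $o(1)$, and
\[
1=\frac{u^TG(E)^2u}{m(E)^2}+o(1)=\frac{m'(E)}{m(E)^2}|u|^2+o(1).
\]
Since $m'/m^2=\theta'=1/\Lambda'(\theta)$, part (2) follows.
\end{proof}

\subsection{Model $X_i\sim\mathcal N(0,p^{-1}I_p)$}\label{sub:gauss}

For Gaussian vectors, the fluctuations of the lengths create the rank-two term of \cite{FM}. It acts on the spectrum like one additional large entry.

\begin{theorem}[Gaussian vectors]\label{thm:gauss}
Let $A$ be as in Eqn.~\eqref{eq:A1}, with $X_i\sim\mathcal N(0,p^{-1}I_p)$ and $p/n\to\gamma$. Suppose that $\E k(\zeta)=0$, that $\E|k(\zeta)|^{2+\delta}<\infty$ for some $\delta\in(0,1]$, and that $k$ is not a.e.\ linear. Put
\[
a=\E\zeta k(\zeta),\qquad\nu=\E k(\zeta)^2,\qquad a_2=\E(\zeta^2-1)k(\zeta)/\sqrt2.
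\]
Then almost surely
\[
d_\Sigma\big(\spec A,\ \Lambda[S\oplus\mathrm{diag}(a_2/\gamma,-a_2/\gamma)]\big)\to0.
\]
\end{theorem}
\begin{proof}
Let $u_i=|X_i|-1$. W.o.p.\ $\max_i|u_i|\le p^{-1/2}\log n$. Also $|u|^2=1/(2\gamma)+o(1)$ and $n^{-1/2}\sum_iu_i=o(1)$. Condition on such lengths. The directions are independent and uniform, and the pair $\{i,j\}$ has kernel $k(\rho x)$, where $\rho=|X_i||X_j|$.

The ratio of the density of $\rho\xi_p$ to $\varphi$ is
\[
1+(\rho-1)(x^2-1)+\mathcal O\big((1+x^4)((\rho-1)^2+p^{-1})\big)
\]
for $|x|\le p^{1/10}$, and is at most $Ce^{C|\rho-1|x^2}$ everywhere. By H\"older's inequality, for any fixed $s>1$,
\begin{equation}\label{eq:dilate}
\E f(\rho\xi_p)=\E f(\zeta)+(\rho-1)\E(\zeta^2-1)f(\zeta)+\mathcal O\big((\rho-1)^2+p^{-1}\big)\|f(\zeta)\|_s.
\end{equation}
In particular the kernels $k(\rho x)$ satisfy {\bf (C.Moment)} uniformly, with $\delta/2$ in place of $\delta$. Apply Eqn.~\eqref{eq:split} and Step 1 to each of them. Two points need attention.

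First, by Eqn.~\eqref{eq:dilate} for $f=xk_1$, the linear coefficient of $h_{ij}$ is $\hat a+\hat a'(u_i+u_j)+\mathcal O(p^{-1}\log^2n)$, where $\hat a\to a$ and $\hat a'$ is bounded. Replacing it by $\hat a$ changes the matrix by $\hat a'(\mathrm{diag}(u)Y+Y\mathrm{diag}(u))$ and by entries $\prec p^{-3/2}$. Both changes are $o(1)$. The resulting matrix $H$ is regular, by Eqn.~\eqref{eq:dilate} for $f=k_1$ and $f=k_1^2$.

Second, the means of the kernels are no longer zero. They equal $\sqrt2a_2(u_i+u_j)+\mathcal O(p^{-1}\log^2n)$, so their matrix is
\[
\frac{\sqrt2a_2}{\sqrt p}(u\mathbf 1^T+\mathbf 1u^T)+o(1)=\frac{a_2}\gamma(e_1e_2^T+e_2e_1^T)+o(1).
\]
Here $e_1,e_2$ are obtained by orthonormalizing $\mathbf 1,u$, and their coordinates are $\prec n^{-1/2}$. Setting their coordinates in $T$ to zero gives vectors $e_j'=e_j+o(1)$. Hence $A=H+S'+o(1)$ with
\[
S'=S+\frac{a_2}\gamma(e_1'e_2'^T+e_2'e_1'^T).
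\]
The two summands act on disjoint sets of coordinates. So, apart from zeros, the eigenvalues of $S'$ are those of $S$ and $\pm a_2/\gamma+o(1)$. The range of $S'$ lies in $\mathcal V=\R^T+\mathrm{span}(e_1,e_2)$. This sum is almost orthogonal, so Eqn.~\eqref{eq:iso} implies Eqn.~\eqref{eq:GV} for $\mathcal V$. Step 4 and Eqn.~\eqref{eq:weyl} complete the proof.
\end{proof}

\begin{remark}
For $k_e$ and $k_o$, passing from spherical to Gaussian vectors multiplies each large entry by $1+o(1)$. For $k_o$ we have $a_2=0$. For $k_e$ with $r=1/4$ and $\gamma=1/2$ we have $|a_2|/\gamma\approx0.43$, which is below $\theta_+\approx0.66$. The numbers in Sec.~\ref{sec:main} therefore also apply to the Gaussian setting of \cite[Fig.~2]{CS}.
\end{remark}

\section{Summary and Discussion}\label{sec:disc}

For a centered kernel with $2+\delta$ moments, roughness alone creates no outliers. On the sphere every outlier comes from the large entries, and Gaussian vectors add at most two more, at deterministic positions. For kernel PCA with a singular kernel, this means that a separated eigenvalue can occur in pure noise. By Thm.~\ref{thm:main}(2), its eigenvector then puts a positive weight on a vanishing fraction of the data points.

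Several questions are not answered here. The criterion in Cor.~\ref{cor:tails}(1) covers all square-integrable kernels, but the matching in Thm.~\ref{thm:main} uses the extra $\delta$, which prevents a row from containing many moderately large entries. We obtain the positions of the eigenvalues but not their fluctuations. For $\ell\ge2$ we treat only the sphere, with the components of degree less than $\ell$ removed.

Rotation invariance is also essential to the proof, and the answer should change without it. On the hypercube, the non-zero values of $\xi_{ij}$ are at least $p^{-1/2}$ in modulus. If $k(0)$ is set to zero, the kernels $|x|^{-r}$ with $r<1/2$ then produce no large entries. We expect, but have not proved, that they produce no outliers either.

\appendix

\section{Lemma in Sec.~2}\label{app:2}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
(1) Near $E\notin\Sigma$, the function $\theta(z)$ is meromorphic and satisfies $\Lambda(\theta(z))=z$. So $\theta(E)$ is not one of the poles $0,a/\gamma,\infty$ of $\Lambda$. Differentiating gives $\Lambda'(\theta(E))=m(E)^2/m'(E)>0$.

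Conversely, let $\theta_0\in\Theta$. The local inverse of $\Lambda$ near $\Lambda(\theta_0)$ is real on the real axis and has positive imaginary part above it. By uniqueness in Eqn.~\eqref{eq:cubic} it equals $\theta(z)$. Stieltjes inversion then shows that $\Lambda(\theta_0)\notin\Sigma$, and $\theta(\Lambda(\theta_0))=\theta_0$. If an endpoint $\theta_0$ of $\Theta$ had $\Lambda(\theta_0)\notin\Sigma$, continuity would give $\theta_0=\theta(\Lambda(\theta_0))\in\Theta$, which is false.

(2) We have $\Im t=\gamma\Im m/|\gamma+am|^2>0$ in the upper half-plane, and $t(z)\sim-1/(\gamma z)$ at infinity. So $t$ is the Stieltjes transform of a finite positive measure. By (1), $t$ is analytic and real on $\R\setminus\Sigma$.

(3) The set $\theta(K_{\epsilon/2})$ consists of at most three closed intervals in $\Theta$. On it, $\Lambda'\ge c$, and $\Lambda$ and $\Lambda'$ change uniformly little with the parameters. For nearby parameters this set is therefore contained in the new $\Theta$, and its image covers $K_\epsilon$. Now apply (1).
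\end{proof}

\section{Corollary in Sec.~3}\label{app:3}

\begin{proof}[Proof of Cor.~\ref{cor:tails}]
The entries $A_{ij}$, $i<j$, are pairwise independent, and each is independent of the family of entries that share no index with it. Suppose that $x^\alpha\Pr[|k(\zeta)|>x]\to\kappa\in[0,\infty)$, with $2<\alpha\le4$. Then {\bf (C.Moment)} holds. On $[-\log n,\log n]$ we have $q_p/\varphi\to1$ and $|\Pi k|\le C\log^\ell n$. Hence, uniformly for $1/\log n\le x\le C$,
\begin{equation}\label{eq:tail}
\binom n2\Pr[|A_{12}|>x]=\frac{\kappa+o(1)}{2\gamma^{\alpha/2}}\,n^{2-\alpha/2}x^{-\alpha}.
\end{equation}
The expected number of large entries that share a row with another is $\mathcal O(n^{3-\alpha}\log^8n)=o(n^{2-\alpha/2})$. Such entries account for at most twice as many non-zero eigenvalues of $S$. Each of the other large entries contributes exactly the eigenvalues $\pm|A_{ij}|$.

The interval $\theta(\mathcal I)$ does not contain $0$. So, up to an error of expectation $o(n^{2-\alpha/2})$, the number of points of $\Lambda[S]$ in $\mathcal I$ is the number of $i<j$ with $|A_{ij}|$ between $|\theta(E_1)|$ and $|\theta(E_2)|$. Its mean is given by Eqn.~\eqref{eq:tail}, and its variance is at most its mean.

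For $\alpha<4$ this count satisfies a law of large numbers. For $\alpha=4$ we use the Chen--Stein bound \cite{AGG}. It bounds the total variation distance from a Poisson law by a constant times the sum, over pairs of entries sharing an index, of the products of their probabilities and, for distinct entries, their joint probabilities. That sum is $\mathcal O(n^3\cdot n^{-4})$. By Thm.~\ref{thm:main}, $Z(\mathcal I)$ lies w.o.p.\ between the counts of $\Lambda[S]$ in a slightly smaller and a slightly larger interval. This proves (2) and (3). The case $\alpha=4$, $\kappa=0$ proves sufficiency in (1).

For necessity, suppose that $x_j^4\Pr[|k(\zeta)|>x_j]\ge c$ along some $x_j\to\infty$. Let $R=\max_{E\in\Sigma}|E|+2$, and take the largest $p$ with $R\sqrt N\le x_j$. Then $x_j\le C\sqrt n$, so the expected number of entries with $|A_{ii'}|>R-1$ is bounded below along this subsequence. By pairwise independence and the second moment method, so is the probability that there is one. On that event $\|A\|>R-1$, and $A$ has an eigenvalue in $K_1$.
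\end{proof}

\section{Lemma in Sec.~4}\label{app:4}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Let $|z|\le C$ and $\eta=\Im z\ge n^{-c}$, where $c$ is small. We write $\Delta$ for any quantity that is $\prec p^{-1/3}\eta^{-C'}$, with $C'$ an absolute constant that may grow from line to line. All variables below are bounded by a power of $n$, so bounds of the form $\prec$ also hold in every fixed $L^q$ norm. Put
\[
\hat\gamma=N/n,\quad m_H=n^{-1}\Tr\,G,\quad t_H=N^{-1}\Tr\,\Phi G\Phi^T,\quad\bar m=\E m_H,\quad\bar t=\E t_H.
\]
Both $\bar m$ and $\bar t$ have non-negative imaginary part and modulus at most $C/\eta$.

For $J=J'\cup\{j\}$ and $u,u'\in\R^J$, block inversion gives
\begin{equation}\label{eq:remove}
\begin{split}
&u^TG_Ju'-u_{J'}^TG_{J'}u'_{J'}\\
&\qquad=(G_J)_{jj}\,(u_j-H_{jJ'}G_{J'}u_{J'})\,(u'_j-H_{jJ'}G_{J'}u'_{J'}).
\end{split}
\end{equation}
Take $J=\{i\}^c$ and $u,u'\in\{b_i,y_i\}$, and let $Z=u^TG_Ju'$. The vector $G_{J'}u_{J'}$ does not depend on $X_j$. By Eqn.~\eqref{eq:linear} for row $j$, the right side of Eqn.~\eqref{eq:remove} is $\prec n^{-1}\eta^{-3}$. The subtracted term on the left does not depend on $X_j$ either. Reveal the $X_j$, $j\in J$, one at a time. Burkholder's inequality then gives
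\[
Z-\E[Z\mid X_i]\prec n^{-1/2}\eta^{-3}.
\]
Since $Z$ depends only on inner products, $\E[Z\mid X_i]$ is constant by rotation invariance. Thus $Z=\E Z+\Delta$.

To compute $\E Z$, integrate over $X_i$ first and use Eqn.~\eqref{eq:cov}. Removing one index changes $\Tr\,G$ and $\Tr\,\Phi G\Phi^T$ by $\prec\eta^{-3}$, as follows by summing Eqn.~\eqref{eq:remove} over the rows of the identity and of $\Phi$. We obtain
\begin{equation}\label{eq:forms}
y_i^TG_Jb_i=\hat a\bar t+\Delta,\qquad b_i^TG_Jb_i=\hat a^2\bar t+\hat\sigma^2\bar m/\hat\gamma+\Delta.
\end{equation}

Define $m_*=-(z+\hat a^2\bar t+\hat\sigma^2\bar m/\hat\gamma)^{-1}$. Then $\Im m_*>0$ and $|m_*|\le1/\eta$. Since $G_{ii}=-(z+b_i^TG_Jb_i)^{-1}$, each of $G_{ii}$, $m_H$ and $\bar m$ equals $m_*+\Delta$. Next, $G_{iJ}=-G_{ii}b_i^TG_J$ and $\Phi^T\Phi=I+Y$ give
\[
\hat\gamma t_H=\frac1n\sum_iG_{ii}\big(1-b_i^TG_{\{i\}^c}\,y_i\big),\qquad\text{so}\quad\hat\gamma\bar t=m_*(1-\hat a\bar t)+\Delta.
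\]
It follows that $(\hat\gamma+\hat am_*)(1-\hat a\bar t)=\hat\gamma+\Delta$. Hence $|\hat\gamma+\hat am_*|\ge\eta/C$, and $\bar t=m_*/(\hat\gamma+\hat am_*)+\Delta$.

By its definition, $m_*$ therefore solves Eqn.~\eqref{eq:cubic} with parameters $(\hat a,\hat\nu,\hat\gamma)$ at a point $z+\Delta$. Let $\hat m$ be the Stieltjes transform for these parameters. By uniqueness, $m_*=\hat m(z+\Delta)=\hat m(z)+\Delta$. Thus
\begin{equation}\label{eq:rate}
m_H(z)=\hat m(z)+\Delta,
\end{equation}
and a grid makes this uniform in $z$.

For (1), take $\eta=n^{-c}$ and integrate $\pi^{-1}\Im m_H(E+\mathrm i\eta)$ over $E\notin K_{\epsilon/2}$. By Eqn.~\eqref{eq:rate} and Lemma~\ref{lem:support}(3), the integral is at least $1-C\eta$ w.o.p. If a fraction $x$ of the eigenvalues lies in $K_\epsilon$, the integral is at most $1-x+C\eta$. So $x\le Cn^{-c}$.

For (2), fix $z$. By uniqueness in Eqn.~\eqref{eq:cubic}, $\hat m(z)\to m(z)$. Hence $\bar m\to m(z)$ and $\bar t\to t(z)$, and Eqn.~\eqref{eq:forms} is the claim for $f(\lambda)=(\lambda-z)^{-1}$. These functions and their conjugates span a dense subspace of the continuous functions vanishing at infinity. Since $|b_i|,|y_i|\le C$ w.o.p., the claim extends to all such $f$.
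\end{proof}

\end{document}
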